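# Support Vector Generalization Bounds for Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the energies that a Multilayer Perceptron (MLP) assigns to its training examples can certify its test error. Gradient flow on the cross entropy loss leads to stationary points of a margin problem. We call the $k$ training examples with the smallest energy gap the support vectors. We give each hidden neuron its own learning rate, which may be an arbitrarily small random perturbation of a common value, and prove two results: (i) every stationary ReLU MLP uses at most $k(k+1)$ neurons per layer, and (ii) with $D$ hidden layers and $n$ examples, its test error is $\tilde O(D^2k^3/n)$. This bound involves no width, input dimension, weight norm or margin. With one hidden layer it improves to $\tilde O(k^2/n)$. Finally, we show that both exponents are optimal, and that with exactly equal learning rates no bound polynomial in $k$ holds, even at global optima.

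## 1 Introduction

A generalization certificate for neural networks is most useful when it has four properties: (i) it concerns the deterministic trained network; (ii) it covers training without an explicit regularizer; (iii) it does not grow with the width or the input dimension; and (iv) it can be read from the outputs on the training set. Lan, Guo and Barner [1] view the softmax as a Gibbs distribution. They argue that minimizing the cross entropy provides such a certificate, namely the mean training energy.

The mean energy cannot be a bound by itself, since rescaling the last layer changes it and changes no prediction. For linear classifiers, however, a scale-free statistic of the energies does work. Cross entropy training converges to the maximum margin classifier [2], whose test error is $\tilde O(k/n)$ when $k$ examples attain the smallest margin [3, 4]. The proof uses convexity: the support vectors determine the solution. In an MLP, many stationary points share the same support vectors, and the other examples can select among them. The closest result for networks that we know pays for this with a factor equal to the number of neurons [5]. Appendix A discusses earlier work.

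In this paper, we determine how much the number of support vectors reveals about an MLP. For two classes, the worst test error among stationary points with $k$ support vectors is as follows, up to logarithmic factors.

| Hidden layers | Learning rates | Test error |
|---|---|---|
| 0 | any | at most $k/n$ (classical) |
| 1 | random | $k^2/n$, tight |
| 2 | random | $k^3/n$, tight |
| any $D$ | random | at most $D^2k^3/n$ |
| 1 | all equal | at least $2^{\Omega(k)}/n$ |

Thus the exponent rises with the first two hidden layers and never exceeds three.

The upper bounds rest on one observation. At a stationary point, the inverse learning rate of each useful neuron is an eigenvalue of a matrix built from two $k\times k$ Gram matrices, and the whole layer shares these two matrices. They have only $k(k+1)$ free entries, so they cannot match more than $k(k+1)$ generic rates.

## 2 Support Vector Theory

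Let $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$ be drawn i.i.d. from a distribution $\mathcal D$ on $\mathbb R^d\times\{1,\dots,L\}$. An MLP with $D\ge1$ hidden layers, arbitrary finite widths and weights $\theta=(W_1,\dots,W_{D+1})$ computes

$$h_0=x,\qquad g_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\sigma(g_\ell),\qquad f=W_{D+1}h_D,$$

where $\sigma(z)=\max(z,0)$. A constant input coordinate supplies biases in the first layer. The later layers have none.

As in [1], the energy of label $y$ is $E_y(x)=-f_y(x)$, the Gibbs distribution is $Q(y|x)\propto e^{-E_y(x)}$, and the loss is $\hat{\mathcal L}_{\mathcal S}=-\frac1n\sum_i\log Q(y_i|x_i)$. We define the *energy gap* and the test error by

$$\gamma_\theta(x,y)=\min_{y'\ne y}E_{y'}(x)-E_y(x),\qquad R(\theta)=\Pr_{\mathcal D}[\gamma_\theta(x,y)\le0].$$

The incoming weights of hidden neuron $j$ in layer $\ell$ have a fixed learning rate $\eta_{\ell j}>0$. Let $\Lambda_\ell=\operatorname{diag}(\eta_{\ell j})$ and $\Lambda_{D+1}=I$, and let $\Lambda$ act on $\theta$ by $W_\ell\mapsto\Lambda_\ell W_\ell$. Training is the gradient flow $\dot\theta\in-\Lambda\,\partial\hat{\mathcal L}_{\mathcal S}(\theta)$, where $\partial$ is the Clarke subdifferential. The associated margin problem is

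$$\min_\theta\ \frac12\sum_{\ell}\|\Lambda_\ell^{-1/2}W_\ell\|_F^2\quad\text{subject to}\quad f_{y_i}(x_i)-f_{y'}(x_i)\ge1\quad\text{for all } i \text{ and } y'\ne y_i.\tag{1}$$

We call $\theta$ *stationary* if it is a KKT point of (1). This means that $\theta$ is feasible and

$$\Lambda^{-1}\theta\in\sum_{i,y'}\alpha_{iy'}\,\partial_\theta\big[f_{y_i}(x_i)-f_{y'}(x_i)\big]$$

for multipliers $\alpha_{iy'}\ge0$ that vanish on the slack constraints. The *support vectors* are the distinct training examples with gap $1$, and $k$ denotes their number. Since $\theta\ne0$, we have $k\ge1$.

**Theorem 1:** the limit of cross entropy training (Lyu and Li [6, Theorem 4.4 and Appendix G]).

If the flow satisfies $n\hat{\mathcal L}_{\mathcal S}<\log2$ at some time, then every limit point of $\theta(t)/\|\theta(t)\|$ as $t\to\infty$ is a positive multiple of a stationary point.

The result in [6] is stated for equal rates and homogeneous models. The substitution $\theta=\Lambda^{1/2}\tilde\theta$ gives the form above.

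We also use two classical counting facts, with the usual measurability conventions.

- **Sign patterns** [7, Theorem 8.3]. Given $M\ge p$ polynomials $P_1,\dots,P_M$ of degree at most $b$ in $p$ real variables, the vector $(1[P_i>0])_i$ takes at most $2(2eMb/p)^p$ values.
- **Consistent hypotheses** [8]. Suppose a family of events induces at most $\Pi$ subsets of any $2m$ points, and $m\varepsilon\ge8$. Then the probability that some event of measure greater than $\varepsilon$ contains none of $m$ i.i.d. points is at most $2\Pi\,2^{-\varepsilon m/2}$.

## 3 Spectral Explanations for Multilayer Perceptrons

In this section, we show that each neuron of a stationary MLP solves an eigenvalue problem. We then deduce that few neurons survive.

**Definition 1:** live neurons and generic rates.

A hidden neuron is *live* if it is positive on at least one support vector. The rates are *generic* if the numbers $\eta_{\ell j}$ are algebraically independent over $\mathbb Q$.

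Rates drawn from any joint density are generic almost surely, because there are countably many nonzero rational polynomials and each vanishes on a null set. Independent rates uniform on $[1,1+10^{-9}]$ are an example.

Let $G_\ell$ and $H_\ell$ be the matrices whose $k$ columns are the values of $g_\ell$ and $h_\ell$ on the support vectors.

**Lemma 1:** for every stationary MLP there are matrices $\Delta_1,\dots,\Delta_{D+1}$, each with $k$ columns, such that

$$W_\ell=\Lambda_\ell\Delta_\ell H_{\ell-1}^\top\qquad(1\le\ell\le D+1),\tag{2}$$

and, for $\ell\le D$,

$$(\Delta_\ell)_{ji}=\begin{cases}(W_{\ell+1}^\top\Delta_{\ell+1})_{ji}&\text{if }(G_\ell)_{ji}>0,\\0&\text{if }(G_\ell)_{ji}<0.\end{cases}\tag{3}$$

Each column of $\Delta_{D+1}$ sums to zero. Deleting all neurons that are not live leaves $f$ unchanged on $\mathbb R^d$.

*Proof:* fix one constraint $(i,y')$. Replacing each ReLU by a fixed gate in $\{0,1\}$ turns $f_{y_i}(x_i)-f_{y'}(x_i)$ into a polynomial in the weights. Near $\theta$, the true function is a continuous selection of those polynomials whose gates agree with the nonzero signs at $\theta$. Its Clarke subdifferential therefore lies in the convex hull of their gradients.

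By backpropagation, each such gradient has blocks $\delta_\ell h_{\ell-1}(x_i)^\top$. Here $\delta_{D+1}=e_{y_i}-e_{y'}$, and $\delta_\ell$ is $W_{\ell+1}^\top\delta_{\ell+1}$ multiplied coordinatewise by the gates. These vectors satisfy the conditions in (3). The conditions are linear, so they survive convex combinations and the weighted sum over all constraints that belong to one support vector. This proves (2), (3) and the claim about $\Delta_{D+1}$.

A neuron that is not live has a zero row in $H_\ell$. By (2), all its outgoing weights vanish. ∎

**Theorem 2:** the rate of a live neuron is an inverse eigenvalue.

Fix a stationary MLP and a hidden layer $\ell$. Define the symmetric $k\times k$ matrices

$$K=H_{\ell-1}^\top H_{\ell-1},\qquad B=\Delta_{\ell+1}^\top\Lambda_{\ell+1}\Delta_{\ell+1},$$

and let $\mathbb F$ be the field generated by their entries. If a live neuron of layer $\ell$ has rate $\eta$, then $1/\eta$ is an eigenvalue of a matrix with entries in $\mathbb F$.

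*Proof:* Equation (2) gives

$$G_\ell=\Lambda_\ell\Delta_\ell K,\qquad W_{\ell+1}^\top\Delta_{\ell+1}=H_\ell B.$$

Let $g,\delta\in\mathbb R^k$ be the rows of $G_\ell$ and $\Delta_\ell$ that belong to the neuron, so that $g=\eta K\delta$. Put $S=\{i:g_i>0\}$, which is nonempty, and $Z=\{i:g_i=0\}$. By (3), $\delta$ vanishes outside $S\cup Z$ and $\delta_S=B_{SS}g_S$. Hence

$$g_S=\eta(K_{SS}\delta_S+K_{SZ}\delta_Z),\qquad 0=K_{ZS}\delta_S+K_{ZZ}\delta_Z.$$

Since $K$ is positive semidefinite, the linear system $K_{ZZ}X=K_{ZS}$ has a real solution. By Gaussian elimination, it has a solution $X$ over $\mathbb F$. Then

$$K_{SZ}\delta_Z=X^\top K_{ZZ}\delta_Z=-X^\top K_{ZS}\delta_S,$$

and therefore

$$g_S=\eta\,(K_{SS}-X^\top K_{ZS})\,B_{SS}\,g_S.$$

The term containing $X$ is absent when $Z$ is empty. Since $g_S\neq0$, the claim follows. ∎

**Corollary 1:** stationary MLPs are narrow.

(a) If the rates are generic, then for every sample, every stationary MLP has at most $k(k+1)$ live neurons in each layer.

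(b) Suppose that $D=1$ and that the rates are drawn from a density, independently of the sample. Then almost surely every stationary MLP has at most $(L-1)k$ live neurons.

*Proof:* by Theorem 2, the rates of the live neurons of a layer are algebraic over $\mathbb F$. This field has $k(k+1)$ generators, so its algebraic closure has transcendence degree at most $k(k+1)$ over $\mathbb Q$. It cannot contain more algebraically independent numbers than that, which proves (a).

For (b), let $\mathbb F_0$ be the countable field generated by the coordinates of the training inputs. Almost surely the rates are algebraically independent over $\mathbb F_0$. The entries of $K$ lie in $\mathbb F_0$. The matrix $B=\Delta_2^\top\Delta_2$ needs at most $(L-1)k$ further generators, because each column of $\Delta_2$ sums to zero. Now apply the same argument over $\mathbb F_0$. ∎

The matrices $K$ and $B$ depend on the rates in a complicated way. The proof needs no information about this dependence, and for that reason it applies to every stationary point at every depth.

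## 4 Support Vector Bounds for Multilayer Perceptrons

In this section, we turn Corollary 1 into a generalization bound and apply it to cross entropy training.

**Theorem 3:** the support vector bound.

Fix the depth $D$, any widths, generic rates, a distribution $\mathcal D$ and $\delta\in(0,1)$. Put $r_k=k(k+1)$ and $p_k=2Dkr_k+Lk$. With probability at least $1-\delta$ over $\mathcal S$, simultaneously for all $k$, every stationary MLP with $k$ support vectors satisfies

$$R(\theta)\le\varepsilon_k:=\frac6n\Big[(D+2)\,p_k\log(66nD)+\log\frac1\delta\Big].\tag{4}$$

Under the assumptions of Corollary 1(b), the same holds with $r_k=(L-1)k$, where the probability is over both the sample and the rates.

*Proof:* we may assume $k\le n/2$, since otherwise $\varepsilon_k>1$.

*Reduction to a small family.* Let $J\subset\{1,\dots,n\}$ index one occurrence of each support vector. Delete the neurons that are not live, and pad each hidden layer with zeros to size $r_k$. By (2), the MLP now has the form

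$$g_1=U_1\,(\langle x_i,x\rangle)_{i\in J},\qquad g_\ell=U_\ell V_\ell^\top h_{\ell-1}\quad(2\le \ell\le D),\qquad f=U_{D+1}V_{D+1}^\top h_D.\tag{5}$$

Here $U_{D+1}$ is $L\times k$ and the other $2D$ matrices are $r_k\times k$. For fixed $(x_i)_{i\in J}$, the family (5) has $p_k$ real parameters.

*Counting error patterns.* We follow the layerwise method of [9]. Fix at most $2n$ labelled points. Once the activation patterns of the earlier layers on these points are fixed, the preactivations of the next layer are polynomials of degree at most $2D+1\le3D$ in the parameters. At the output layer, the same holds for the differences $f_y-f_{y'}$.

Each layer contributes at most $2np_k$ polynomials. It therefore multiplies the number of patterns by at most $2(12enD)^{p_k}\le(66nD)^{p_k}$. Consequently, the error events $\{\gamma\le0\}$ of the family (5) induce at most $(66nD)^{(D+1)p_k}$ subsets of the points.

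*The union bound.* Fix $J$ and condition on the examples that it indexes. The other $n-k\ge n/2$ examples are i.i.d., and $(n-k)\varepsilon_k\ge8$. The probability that some member of (5) is correct on all of them and has test error above $\varepsilon_k$ is at most

$$2(66nD)^{(D+1)p_k}\,2^{-\varepsilon_kn/4}\le2\delta\,(66nD)^{-p_k}\le2\delta\,(66n)^{-k}.$$

There are at most $n^k$ sets $J$ of size $k$, and $2\delta\sum_{k\ge1}66^{-k}<\delta$. A stationary MLP belongs to one of these families and is correct on the whole sample, which proves (4). ∎

**Corollary 2:** the training energies certify cross entropy training.

On the event of Theorem 3, the following holds for every initialization from which the flow reaches $n\hat{\mathcal L}_{\mathcal S}<\log 2$. Let $\gamma_i(t)$ be the energy gap of example $i$ at time $t$. Let $k_\infty$ be the number of distinct training examples with

$$\liminf_{t\to\infty}\ \frac{\gamma_i(t)}{\min_j\gamma_j(t)}=1.$$

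Then $\limsup_{t\to\infty}R(\theta(t))\le\varepsilon_{k_\infty}$.

*Proof:* choose times tending to infinity along which $R(\theta(t))$ tends to its upper limit and $\theta(t)/\|\theta(t)\|$ converges. By Theorem 1, the limit is a positive multiple of a stationary point $\bar\theta$. By homogeneity, the gap ratio of each support vector of $\bar\theta$ tends to $1$ along these times. Hence $\bar\theta$ has at most $k_\infty$ support vectors.

If $\gamma_{\bar\theta}(x,y)>0$, then the gap at $(x,y)$ is eventually positive along the chosen times. Fatou's lemma gives $\limsup R(\theta(t))\le R(\bar\theta)\le\varepsilon_{k_\infty}$. ∎

Corollary 2 has all four properties listed in the introduction. Apart from $n$, $D$, $L$ and $\delta$, it uses only the energies of the training examples.

## 5 Tightness Results

In this section, we test the bound against explicit stationary points in three cases: (i) one hidden layer, (ii) two hidden layers, and (iii) equal rates.

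All constructions have two classes. We use labels $\pm1$, a scalar output $f$ with rate $1$, and the gap $yf(x)$. This loses nothing. With two logits, (2) makes the output rows $a/2$ and $-a/2$, which is the scalar model with output rate $2$. Rescaling the layers removes this factor and preserves the functions computed by stationary points and by global minimizers.

**Definition 2:** anchors and probes.

A set of $k$ labelled points, the *anchors*, *shatters* $m$ further points, the *probes*, if the following holds. For each labelling of the probes, some MLP is stationary for the anchors, has gap $1$ on every anchor, and has gap greater than $1$ on every probe.

**Lemma 2:** suppose that $k$ anchors shatter $m$ probes, and let $n\ge\max\{m,2k\log(4k)\}$. There is a distribution, depending only on these points and on $n$, such that with probability at least $1/2$ some stationary MLP for $\mathcal S$ has $k$ support vectors and test error at least $m/(16n)$.

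*Proof:* give each probe the label $+1$ and the mass $1/(8n)$, and divide the remaining mass equally among the anchors. Some anchor is missing from the sample with probability at most $ke^{-7n/(8k)}\le1/4$. By Markov's inequality, at least half of the probes appear with probability at most $1/4$.

Outside these events, take the MLP that labels the observed probes $+1$ and the others $-1$. It is stationary for $\mathcal S$, and it errs on a set of mass at least $m/(16n)$. ∎

The constructions use three observations.

- **Checking stationarity.** Suppose all anchors have gap $1$. It suffices to verify (2) with $\Delta_{D+1}=(\alpha_iy_i)_i$, where $\alpha_i>0$, and with the other $\Delta_\ell$ given by backpropagation, using any gate in $[0,1]$ at a zero preactivation. Indeed, every $h_\ell(x_i)$ is nonzero, so small perturbations of the weights, made layer by layer, realize every $0/1$ choice of these gates. Independent mixtures of those choices give the fractional gates.
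- **Adding an offset.** We may add a new coordinate $x_*$, an anchor $e_*$ with label $\pm1$, and a separate chain of single neurons that computes $\pm\sigma(x_*)$. Give each weight of the chain the magnitude $\sqrt{\eta\alpha_*}$, where $\eta$ is its rate and $\alpha_*$ makes the product $1$. With zero gates between the chain and the old anchors, and between the old neurons and $e_*$, Equation (2) is block diagonal. Stationarity is thus preserved for all rates of the chain.
- **Passing to random rates.** Suppose the rates are i.i.d. with a density that is positive on $(0,\infty)$, such as a log-normal density of arbitrarily small variance. It suffices to realize each labelling in a network of fixed size, for a nonempty open set of rates, with $|f|$ bounded away from zero on the probes. With probability tending to $1$ as the widths grow, the MLP contains neurons with rates in each of these finitely many sets. We set all other weights to zero, and multiply the probes by a large constant.

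Theorems 4 and 5 assume such rates. Their anchors and probes do not depend on the rates. For a vector $\alpha$ and an index set $S$, we write $\alpha_S$ for $\alpha$ with the entries outside $S$ set to zero, and $1_S$ for the indicator vector of $S$.

**The exponent 2 is optimal for one hidden layer.**

**Theorem 4:** let $D=1$. For every $q$, there are $2q+2$ anchors that shatter $q^2$ probes with probability tending to $1$ as the width grows.

*Proof:* take disjoint index sets $A=\{0,\dots,q\}$ and $A'$ with $|A'|=q$. The positive anchors are the basis vectors $e_j$, $j\in A\cup A'$. Encode a labelling by a set $\beta\subset\{1,\dots,q\}\times A'$. Put $S_0=\{0\}\cup A'$, and put $S_a=\{a\}\cup\{i:(a,i)\in\beta\}$ for $a\geq1$. For $c\in(0,\infty)^A$, define

$$\alpha_j=\Big(\sum_{a:\,j\in S_a}c_a\Big)^{-1},\qquad\eta_a^{-1}=\sum_{j\in S_a}\alpha_j^2.$$

Give neuron $a$ the outgoing weight $v_a=\sqrt{c_a/\eta_a}$ and the incoming weights $\eta_av_a\alpha_{S_a}$. Then (2) holds with gates $1_{S_a}$, and $f(x)=\sum_ac_a\sigma(\langle\alpha_{S_a},x\rangle)$ equals $1$ on every anchor.

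The Jacobian of $c\mapsto(\eta_a^{-1})_a$ has entries $-2\sum_{j\in S_a\cap S_{a'}}\alpha_j^3$. It is negative definite, because the vectors $1_{S_a}$ are linearly independent. Hence every neighborhood of $c=\mathbf 1$ yields an open set of rates.

Add the offset $-\sigma(x_*)$ and use the probes

$$z_{ai}=e_i-\sum_{a'\in A\setminus\{a\}}e_{a'}+\frac{e_*}{2q+2}\qquad(1\le a\le q,\ i\in A').$$

At $c=\mathbf 1$, we have $\alpha_{a'}=1$ on $A$ and $\alpha_i\in[\frac1{q+1},1]$ on $A'$. Thus $f(z_{ai})=\alpha_i1[(a,i)\in\beta]-\frac1{2q+2}$, which has the required sign. The signs persist near $c=\mathbf 1$. ∎

**The exponent 3 is optimal for two hidden layers.**

**Theorem 5:** let $D=2$. For every $q$, there are $3q+2$ anchors that shatter $q^3$ probes with probability tending to $1$ as both widths grow.

The proof is in Appendix B. Each layer has order $k^2$ live neurons, and their sizes tune the Gram matrix that the other layer needs. Order $k^2$ neurons of the second layer then store order $k$ labels each. The same construction shows that Corollary 1(a) is tight up to a factor $2+o(1)$.

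By Lemma 2, Theorems 4 and 5 give test errors $\Omega(k^2/n)$ and $\Omega(k^3/n)$. These match (4) up to its logarithm.

**With equal rates, no polynomial bound holds, even for inputs in general position.**

**Theorem 6:** let $D=1$, let all rates be equal, let $q\ge8$ be even, and let the width be at least $2^q$. Put $m=\binom q{q/2}-q^2$.

(a) There are $q+1$ anchors that shatter $m$ probes.

(b) There are $q^2+1$ anchors that shatter $m$ probes and still do so after any sufficiently small perturbation of all the points.

In both cases the shattering MLPs are global minimizers of (1).

The proof is in Appendix C. By Lemma 2, a maximum margin MLP with equal rates can have $O(\log n)$ support vectors and constant test error. Theorem 3 therefore needs an assumption on the rates.

## 6 Conclusions

We proved that the training energies of a deep ReLU MLP certify its test error, once an arbitrarily small perturbation of the learning rates breaks the symmetry between neurons. The certificate is quadratic in the number of support vectors for one hidden layer and cubic at any fixed depth. Neither exponent can be lowered.

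Like the classical support vector bound, ours concerns the limit of training, and it is informative only when $k$ is small. Our lower bounds exhibit stationary points, and we do not show that training from a random initialization reaches them. Finite-time certificates, and better exponents for typical trajectories, remain open.

## Appendix

### A Related work on support vectors and sparsity in neural networks

**Snyder and Vishwanath [5].** This is the closest generalization result. For leaky ReLU networks, under a maximum margin assumption in a space of paths, it gives a compression bound proportional to the number of neurons times the number of support vectors. Theorem 3 has no dependence on the number of neurons, and its stationarity condition follows from the training dynamics.

**Liang, Sun and Srikant [10].** These authors use generic regularization coefficients, one per neuron, to force an inactive neuron at critical points of sufficiently wide networks with squared ReLU units. Their purpose is to analyze the loss landscape. We take the idea of breaking the symmetry between neurons from them, and Corollary 1(b) is an analogue of their dimension count. Theorem 2 supplies such a count for every layer of a fully connected ReLU network, including neurons at kinks.

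**Jacot et al. [11].** Using covariance matrices of the hidden representations, this paper shows that local minima of the $L_2$-regularized loss can be realized with $n(n+1)$ neurons per layer. The narrower network need not agree with the original one away from the training set. Corollary 1 concerns the given stationary point itself, and Theorem 6 shows that the difference matters for generalization.

**Safran, Vardi and Lee [12].** For one hidden layer and one input dimension, this paper bounds the number of linear regions of KKT points and derives a generalization bound. Our results cover all input dimensions and depths.

**Other certificates.** Norm-based bounds, from [13] to the recent [14, 15], can avoid dependence on the width, but they deteriorate as the normalized margin shrinks. The method of [16] certifies a network through a separately trained surrogate. Bound (4) uses neither norms nor a surrogate. It is stronger when there are few support vectors and a small margin, and it can be weaker when there are many support vectors.

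### B The proof of Theorem 5

The positive anchors are $e_1,\dots,e_{3q}$, and the negative anchor is $e_0$. The subscript $+$ denotes the block of indices $1,\dots,3q$. Split these indices into groups $A_1,A_2,A_3$ of size $q$, and encode a labelling by a set $\beta\subset A_1\times A_2\times A_3$.

Let $\mathcal F_\beta$ consist of all singletons and pairs in $\{1,\dots,3q\}$, except that each pair $\{a,b\}$ with $a\in A_1$ and $b\in A_2$ is replaced by

$$S_{ab}=\{a,b\}\cup\{i:(a,b,i)\in\beta\}.$$

The matrices $1_S1_S^\top$, $S\in\mathcal F_\beta$, form a basis of the symmetric $3q\times3q$ matrices. Indeed, the entry $(a,b)$ determines the coefficient of $S_{ab}$. The other off-diagonal entries then determine the coefficients of the pairs, and the diagonal determines those of the singletons.

#### B.1 A family of stationary points

The parameters are a symmetric matrix $K$ indexed by $\{0,\dots,3q\}$, a symmetric $3q\times 3q$ matrix $P$, and a scalar $\omega$, with $(K,P,\omega)$ near $(I,I,1)$. Define

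$$u=\frac{K_{+0}}{K_{00}},\qquad v=K_{++}^{-1}K_{+0},\qquad K'=K_{++}-K_{00}uu^\top,\qquad K''=K_{00}-K_{0+}v.$$

The multipliers are $\alpha_j=(K'P)_{jj}$ for $j\ge1$, and $\alpha_0=K''\omega$. Define coefficients $c_S$ and $c_0$ by

$$P=\sum_{S\in\mathcal F_\beta}c_S\,\alpha_S\alpha_S^\top,\qquad \omega=c_0\alpha_0^2.$$

Listing coordinate $0$ last, put

$$d_S=(\alpha_S,\,-\langle u,\alpha_S\rangle),\qquad d_0=\alpha_0(-v,\,1),\qquad B=\sum_Sc_Sd_Sd_S^\top+c_0d_0d_0^\top.$$

Direct multiplication gives

$$Kd_S=(K'\alpha_S,\,0),\qquad Kd_0=(0,\,\alpha_0K''),\tag{6}$$

$$B_{++}=P+\omega vv^\top,\qquad B_{+0}=-Pu-\omega v,\qquad B_{00}=u^\top Pu+\omega.\tag{7}$$

In particular, $B$ does not depend on $\beta$.

Suppose that all off-diagonal entries of $B$ are nonzero. For each singleton or pair $T\subset\{0,\dots,3q\}$, the block $B_{TT}$ then has a unique positive unit eigenvector $w_T$. Its eigenvalue $\lambda_T$ is simple, and it is positive because $B$ is near $I$. Pad $w_T$ with zeros. The matrices $w_Tw_T^\top$ form a basis of the symmetric matrices, so we can write

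$$K=\sum_Tb_T\,w_Tw_T^\top.$$

We call the parameters *admissible* if, in addition, the following open conditions hold:

1. All $b_T$ and all $c_S$ are positive.
2. The entry $(K'\alpha_S)_j$ is positive for $j\in S$ and negative for $j\notin S$.
3. The numbers $\langle u,\alpha_S\rangle/\alpha_0$ and $\alpha_0v_j/\alpha_j$ lie in $(0,1)$.

For admissible parameters, we build an MLP. The first layer has one neuron for each $T$, with weights $\sqrt{b_T}\,w_T$ and rate $1/\lambda_T$. Its activations on the anchors satisfy $H_1^\top H_1=K$.

The second layer has one neuron for each $S\in\mathcal F_\beta$, and one more neuron indexed by $0$. Their rates are

$$\eta_S^{-1}=\alpha_S^\top K'\alpha_S,\qquad\eta_0^{-1}=\alpha_0^2K''.\tag{8}$$

For each of these indices $\nu$, put $a_\nu=\sqrt{c_\nu/\eta_\nu}$ and use the incoming weights $\eta_\nu a_\nu H_1d_\nu$. The outgoing weights are $a_S$ and $-a_0$. The MLP computes

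$$f(x)=\sum_Sc_S\,\sigma(\langle d_S,\varphi(x)\rangle)-c_0\,\sigma(\langle d_0,\varphi(x)\rangle),\qquad\varphi(x)=\sum_Tb_T\,\sigma(\langle w_T,x\rangle)\,w_T.\tag{9}$$

We now check that it is stationary.

- *Gaps.* We have $\varphi(e_j)=Ke_j$. By (6) and condition 2, $f(e_j)=(K'P)_{jj}/\alpha_j=1$ for $j\ge1$, and $f(e_0)=-\omega K''/\alpha_0=-1$.
- *Output layer.* By (6), Equation (2) for this layer is exactly (8).
- *Second layer.* Neuron $S$ has zero preactivation at $e_0$, and neuron $0$ has zero preactivation at each positive anchor. Use the numbers in condition 3 as the gates there. Row $\nu$ of $\Delta_2$ is then $a_\nu d_\nu$. This gives (2), and it also gives $\Delta_2^\top\Lambda_2\Delta_2=B$.
- *First layer.* Give neuron $T$ the gates $1_T$. Since $W_2^\top\Delta_2=H_1B$, its row of $\Delta_1$ is $\lambda_T\sqrt{b_T}\,w_T$. This gives (2).

#### B.2 The rates fill an open set

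Let $A=\operatorname{diag}(\alpha_1,\dots,\alpha_{3q})$, and consider

$$\Phi(K,P,\omega)=(B,\ AK'A,\ \alpha_0^2K'').$$

This is a smooth map between spaces of equal dimension, and it does not depend on $\beta$. At $(I,I,1)$, its differential is

$$dB_{++}=dP,\qquad dB_{00}=d\omega,\qquad dB_{+0}=-2\,dK_{+0},$$

$$d(AK'A)_{jj'}=dK_{jj'}\ \ (j\ne j'),\qquad d(AK'A)_{jj}=3\,dK_{jj}+2\,dP_{jj},\qquad d(\alpha_0^2K'')=3\,dK_{00}+2\,d\omega.$$

This differential is injective. Hence $\Phi$ is a local diffeomorphism throughout some neighborhood $\mathcal U$ of $(I,I,1)$.

At an admissible point, the map $B\mapsto(\lambda_T)_T$ is a local diffeomorphism, since $d\lambda_T=w_T^\top(dB)w_T$ and the matrices $w_Tw_T^\top$ form a basis. The map $AK'A\mapsto(1_S^\top AK'A\,1_S)_S=(\eta_S^{-1})_S$ is a linear isomorphism. Consequently, every neighborhood of an admissible point of $\mathcal U$ yields a nonempty open set of rates.

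#### B.3 One point is admissible for all labellings

Take $\omega=1$. Let $P$ have unit diagonal, the entries $P_{ab}=P_{ba}=\mu^2$ for $a\in A_1$ and $b\in A_2$, and all other entries equal to $\mu$.

Expand $P=\sum_S\bar c_S1_S1_S^\top$. The sets $S_{ab}$ have coefficient $\mu^2$, the remaining pairs have coefficients at least $\mu-q^2\mu^2$, and the singletons have coefficients $1-O(\mu)$. Fix $\mu>0$ so small that all these coefficients are positive for every $\beta$, and that $(I,P,1)\in\mathcal U$.

Let $K$ have unit diagonal, with $K_{j0}=\kappa$ and $K_{jj'}=\kappa^2/2$ for distinct $j,j'\ge1$. We let $\kappa\downarrow0$, keeping $q$ and $\mu$ fixed.

Then $u=\kappa\mathbf 1$, $v=(1+o(1))\kappa\mathbf 1$, all multipliers tend to $1$, and $c_S\to\bar c_S$. The matrix $K'$ has diagonal entries $1-\kappa^2$ and off-diagonal entries $-\kappa^2/2$. This gives conditions 2 and 3, and the positivity of the $c_S$.

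By (7), the diagonal entries of $B$ are $1+O(\kappa^2)$.Meanwhile $B_{jj'}\to P_{jj'}>0$ and $B_{j0}=-\Theta(\kappa)$. Thus $w_T\to(1,1)/\sqrt2$ on every pair $T$, and

$$b_{\{j,0\}}=(2+o(1))\kappa,\qquad b_{\{j,j'\}}=(1+o(1))\kappa^2,\qquad b_T\to1\ \text{ for singletons }T.$$

Hence the point is admissible for every $\beta$ when $\kappa$ is small.

#### B.4 The probes

For $(a,b,i)\in A_1\times A_2\times A_3$, let

$$z=e_0+\kappa(e_a+e_b)-2e_i.$$

The estimates in B.3 give $\varphi_0(z)=1+o(1)$ and, for $j\geq 1$,

$$\varphi_j(z)=\sigma(z_j)+\kappa\,\sigma(z_j+1)+o(\kappa).$$

Up to $o(\kappa)$, this equals $2\kappa$ for $j\in\{a,b\}$, zero for $j=i$, and $\kappa$ otherwise. Writing $s=1_S$, we obtain

$$\langle d_S,\varphi(z)\rangle=\sum_{j\in S}\alpha_j\big(\varphi_j(z)-\kappa\varphi_0(z)\big)=\kappa(s_a+s_b-s_i)+o(\kappa).$$

For binary arguments,

$$\sigma(s_a+s_b-s_i)=s_a+s_b-s_as_i-s_bs_i+s_as_bs_i.$$

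Sum this identity with the weights $\bar c_S$. The terms of degree at most two give $P_{aa}+P_{bb}-P_{ai}-P_{bi}=2-2\mu$. Only $S_{ab}$ contains both $a$ and $b$, so the cubic term gives $\mu^21[(a,b,i)\in\beta]$. By (9),

$$f(z)=\kappa\big(2-2\mu+\mu^21[(a,b,i)\in\beta]\big)-\tau_{abi}+o(\kappa),$$

where $\tau_{abi}=c_0\sigma(\langle d_0,\varphi(z)\rangle)=1+o(1)$. The number $\tau_{abi}$ is exactly the same for every $\beta$, because $c_0$, $d_0$ and the first layer do not depend on $\beta$.

Add the offset $+\sigma(x_*)$, which brings the number of anchors to $3q+2$. Give the probe the positive coordinate

$$z_*=\tau_{abi}-\kappa\big(2-2\mu+\mu^2/2\big).$$

Its output becomes $\kappa\mu^2\big(1[(a,b,i)\in\beta]-\tfrac12\big)+o(\kappa)$.

Fix a small $\kappa$. All $q^3$ probes then have the signs prescribed by $\beta$, for every $\beta$. These signs persist on a neighborhood of $(K,P,\omega)$, which yields an open set of rates by B.2. ∎

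### C The proof of Theorem 6

We may take the common rate to be $1$.

#### C.1 Many optimal neurons

Let $\Gamma=\tau\big(I-\mathbf 1\mathbf 1^\top/(q+1)\big)$, a positive definite $q\times q$ matrix. For $S\subset\{1,\dots,q\}$,

$$1_S^\top\Gamma1_S=\tau\,\frac{|S|\,(q+1-|S|)}{q+1}.$$

Choose $\tau$ so that the maximum is $1$. The maximum is attained exactly on the family $\mathcal F$ of sets of size $q/2$ or $q/2+1$.

The matrices $1_S1_S^\top$, $S\in\mathcal F$, span the symmetric matrices. To see this, suppose a symmetric $X$ satisfies $1_S^\top X1_S=0$ on $\mathcal F$. Comparing $S$ with $S\cup\{i\}$ gives

$$X_{ii}+2\sum_{j\in S}X_{ij}=0\qquad\text{whenever }|S|=q/2\text{ and }i\notin S.$$

Exchanging one element of $S$ shows that the off-diagonal entries of each row are equal. By symmetry they have a common value $\xi$, and then $X_{ii}=-q\xi$. Finally, $1_S^\top X1_S=-\frac q2(\frac q2+1)\xi$ for $|S|=q/2$, so $X=0$.

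Choose a subfamily $\mathcal F_0$ that gives a basis, and put $M=\sum_{S\in\mathcal F_0}1_S1_S^\top$, which is positive definite. Choose a family $\mathcal F_1$ of $m$ sets of size $q/2$ outside $\mathcal F_0$. For a sufficiently small $\mu>0$ and every $\beta\subset\mathcal F_1$, we can write

$$M=\sum_{S\in\mathcal F_0\cup\mathcal F_1}c_S1_S1_S^\top,\qquad c_S=\mu\,1[S\in\beta]\ \text{ on }\mathcal F_1,\qquad c_S>0\ \text{ on }\mathcal F_0.\tag{10}$$

Such representations also exist for all symmetric matrices sufficiently close to $M$.

#### C.2 The proof of part (a)

Take a square matrix $U$ with $U^\top U=\Gamma$ and columns $u_i$, and put $u_S=U1_S$. For $S\in\mathcal F$, the vector $u_S$ has norm $1$, and $\langle u_S,u_i\rangle$ is positive if $i\in S$ and negative otherwise. Therefore

$$f^+(x)=\sum_Sc_S\,\sigma(\langle u_S,x\rangle)$$

equals $\langle v_i,x\rangle$ near the ray through $u_i$, where $v_i$ is column $i$ of $V=UM$. The matrix $V$ does not depend on $\beta$.

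Put $\alpha_i=\langle v_i,u_i\rangle>0$, and take the positive anchors $x_i=u_i/\alpha_i$. Take the negative anchor $x_-=-\rho\sum_iu_i$, where $\rho>0$. It has a negative inner product with every $u_i$. Then

$$f(x)=f^+(x)-\frac{\sigma(\langle x_-,x\rangle)}{\|x_-\|^2}$$

has gap $1$ on every anchor. Realize $f$ with equal incoming and outgoing norms at each neuron. Equation (2) holds with the multipliers $\alpha_i$ and $1/\|x_-\|$, so this MLP is stationary. Its objective value is $\sum_Sc_S+1/\|x_-\|$.

To prove global optimality, note that

$$\Big\|\sum_{i\in J}\alpha_ix_i\Big\|\le1\qquad\text{for every set }J\text{ of positive anchors}.\tag{11}$$

Hence $\sum_i\alpha_i\sigma(\langle w,x_i\rangle)\le\|w\|$ for every $w$. Any feasible network $\sum_ja_j\sigma(\langle w_j,x\rangle)$ must therefore satisfy

$$\sum_{a_j>0}a_j\|w_j\|\ge\sum_i\alpha_i=\sum_i\alpha_if^+(x_i)=\sum_Sc_S,\qquad\sum_{a_j<0}|a_j|\,\|w_j\|\ge\frac1{\|x_-\|}.$$

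Its objective is at least $\sum_j|a_j|\|w_j\|$, so our MLP is a global minimizer for the anchors. It remains one when we add any constraints that it satisfies.

For $S\in\mathcal F_1$, define the probe $z_S$ by $\langle u_i,z_S\rangle=1$ for $i\in S$ and $\langle u_i,z_S\rangle=-q$ for $i\notin S$. Every other set in $\mathcal F$ has an element outside $S$, so its neuron is strictly inactive at $z_S$. Moreover, $\langle x_-,z_S\rangle=\rho q(q-1)/2$. Consequently,

$$f(z_S)=\frac{q\mu}{2}\,1[S\in\beta]-\frac{C}{\rho},$$

where $C>0$ depends only on $q$. For large $\rho$, the sign is the one prescribed by $\beta$. Multiplying the probes by a large constant makes all their gaps exceed $1$.

#### C.3 The proof of part (b)

Replace each $x_i$ by the vertices $x_{i1},\dots,x_{iq}$ of a small simplex that lies in the hyperplane $\langle v_i,x\rangle=1$ and has centroid $x_i$. These $q$ points are linearly independent. Give them the multipliers $\alpha_{ij}=\alpha_i/q$, so that $\sum_j\alpha_{ij}x_{ij}=u_i$.

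The argument of C.2 applies once we check (11). If $J$ is a union of whole simplices, its sum is some $u_S$, and (11) holds. Otherwise, as the simplices shrink, its sum tends to $Ut$ for a point $t\in[0,1]^q$ that is not a vertex of the cube. Strict convexity gives $\|Ut\|<1$. Hence (11) holds strictly for these sets when the simplices are small.

Now perturb all anchors and probes. Define a new matrix $V$ by the equations $\langle v_i,x_{ij}\rangle=1$, and put

$$M=\Gamma^{-1/2}\big(\Gamma^{1/2}V^\top V\,\Gamma^{1/2}\big)^{1/2}\Gamma^{-1/2},\qquad U=VM^{-1}.$$

The matrix $M$ is the unique positive definite solution of $M\Gamma M=V^\top V$. Therefore the identities $U^\top U=\Gamma$ and $V=UM$ still hold exactly. Define the multipliers by $\sum_j\alpha_{ij}x_{ij}=u_i$, and the coefficients $c_S$ by (10).

All these quantities depend continuously on the points and take their original values at zero perturbation. The two exact identities preserve the unit gaps, the equalities $\|u_S\|=1$ on $\mathcal F$, and (11) for unions of whole simplices. The remaining conditions are the positivity of the multipliers and of the coefficients on $\mathcal F_0$, the activation signs, the other cases of (11), and the probe gaps. These are finitely many strict inequalities, so they persist under all sufficiently small perturbations. ∎
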